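# The Minimum Packet Size for Constrained Output Consensus on Periodic References Without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small packets can be when constrained heterogeneous linear agents must agree on a periodic output. The agents sample at a common rate and recognize their senders, but start at unknown times. Each delay exceeds a known minimum by an element of a known finite set $D$ with greatest common divisor one. Packets of minimum delay are assumed to connect the directed switching network strongly over windows of unknown bounded length. For deterministic protocols serving teams of every size, an alphabet of $q$ symbols is sufficient if and only if $q\ge\max_{d\ge1}\chi(D+d)$, where $\chi$ denotes the chromatic number of an integer distance graph. For $D=\{0,\dots,J\}$ the threshold is $J+2$, already for two agents. At the threshold, convergence is exponential and all constraints are satisfied. Below it, guaranteeing consensus forces the oscillation to vanish on some admissible network. One bit suffices if the references are constant or a global time index is available, and it suffices almost surely if the agents share a random word independent of the network.

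## I. Introduction

Heterogeneous agents usually reach output consensus by agreeing on the state of an exosystem and tracking it locally [2]. Constraints are handled by restricting this state to admissible sets [3], [4]. For a periodic reference, the agents must also agree on a phase, and a late packet reports the wrong one. In standard linear protocols, arbitrarily small transmission delays can destroy the intended periodic agreement [5].

Han, Hou and Ong [1] address constraints, switching and unknown delays together. Two of their aims are to keep communication light and to avoid a global time index. In their protocol for unknown delays, a packet contains a real vector and a counter that grows without bound. The receiver recovers the delay from the counter, assuming that the minimum delay of the link is known and attained. This leaves open how small the packets can be when there is no global time index.

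Existing results suggest that one or two bits should be enough. The data-rate theorem charges only for unstable modes [6], and a periodic exosystem has none. Finite-rate consensus is known for integrators [7], under delays [8], on time-varying undirected graphs [9], and for oscillators [10]. These schemes, however, scale their quantizers by a function of a common time index. One-bit computation in dynamic networks is studied in [11] for rounds without delay. Work on clock synchronization bounds the precision attainable with unrestricted messages [12], [13], and the memory needed without delays [14]. None of these results gives the packet size needed to agree on a phase under varying delays.

This paper finds that size for deterministic protocols, under Assumptions 1–3 below. There are three contributions.

First, a protocol is constructed that achieves constrained output consensus exponentially with

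$$q^\star(D)=\max_{d\ge1}\chi(D+d)\tag{1}$$

symbols. It uses no acknowledgments and no knowledge of the team size, the start times or the connectivity window.

Second, no smaller alphabet works for $2\max D$ or more agents, whatever their memory and controllers. In large teams the worst-case consensus error is then at least half the diameter of the periodic orbit. For $D=\{0,\dots,J\}$, impossibility holds for any number of agents on a fixed bidirectional path.

Third, the role of the assumptions is examined. If $D=\{0,\dots,J\}$ and the minimum delay is attained only once per link, as in [1], the minimum packet length is determined within three bits. One bit is enough with constant references, with a global time index, or, almost surely, with a shared random word independent of the network.

Several tools are borrowed. The lower bound builds on the shifting argument of Lundelius and Lynch [12]. Chromatic numbers entered zero-error coding with side information through Witsenhausen [15], and distance graphs were introduced in [16]. The protocol combines identification by enumeration [17] with flooding and Manchester coding. The tracking controller is a simple reference governor in the spirit of [4].

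*Notation:* $\mathbb Z$ is the set of integers and $\mathbb N_a^b=\{a,\dots,b\}$. For $T\succ0$, $\|x\|_T=\sqrt{x'Tx}$. For a finite set $E$ of positive integers, $\chi(E)$ is the least number of colors with which the nonnegative integers can be colored so that integers whose difference lies in $E$ have different colors.

## II. Preliminaries and Problem Formulation

Consider $M\ge2$ agents

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t),\qquad (x_i(t),u_i(t))\in\mathcal Z_i .\tag{2}$$

References $w\in\mathbb R^n$ evolve by $w(t+1)=Sw(t)$ and generate the outputs $Q_ew(t)$.

**Assumption 1.** $S^\rho=I$ for some $\rho\ge1$. Each $\mathcal Z_i$ is a polyhedron with the origin in its interior. There are $K_i,\Pi_i,\Gamma_i$ such that $A_i+B_iK_i$ is Schur and

$$A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=Q_e .$$

This follows from Assumptions 3–6 of [1].

Agent $i$ is switched on at a time $t_i\in\mathbb Z$, with state $x_i^0$ and a preferred reference $w_i^0\in\mathbb R^n$. It knows its index and its *local time* $\phi_i(t)=t-t_i$, but not $t$. Square brackets indicate local time.

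At local time $s\ge0$, agent $j$ broadcasts one symbol $c_j[s]\in\mathbb N_0^{q-1}$. If the link $j\to i$ is active at time $t\ge t_i$, agent $i$ receives the symbol sent at time $t-\tau_i^j(t)\ge t_j$. As in [1], the receiver knows which agent sent it. This information is not counted in $q$.

**Assumption 2.** $\tau_i^j(t)\in\underline\tau_i^j+D$, where $\underline\tau_i^j\ge0$ is an integer and $D$ is a finite set of nonnegative integers with $0\in D$ and $\gcd D=1$. Let $J=\max D$. Agent $i$ knows $D$, the value $\underline\tau_i^j$ for each of its senders, and a bound $\bar\tau_i\ge J+\max_j\underline\tau_i^j$.

The excess $\tau_i^j(t)-\underline\tau_i^j$ is the *jitter* of the packet. A packet with zero jitter is *fresh*. The receiver is not told which packets are fresh.

**Assumption 3.** There are $t_0$ and $W$ such that, for every $t\ge t_0$, the links that deliver a fresh packet during $[t,t+W)$ form a strongly connected graph.

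A *scenario* is a choice of start times, active links and delays. It is *admissible* if Assumptions 2 and 3 hold. Define

$$\theta_i=\phi_i-\phi_1,\qquad e_{ij}=\theta_j-\theta_i,\qquad \Theta=\max_{i,j}|e_{ij}|,\qquad \bar\tau=\max_i\bar\tau_i .$$

A packet from $j$ that reaches $i$ at local time $s$ with jitter $a$ carries

$$c_j[\,s-\underline\tau_i^j+e_{ij}-a\,].\tag{3}$$

The *history* of an agent consists of its initial data, its local time, and the packets received at earlier steps, with their senders and local arrival times. A *protocol* gives the symbol and the input of each agent as arbitrary deterministic functions of its history.

Fix $\epsilon_i\in(0,1)$. Following [1], the admissible references of agent $i$ form the set

$$\mathcal R_i=\{w:(\Pi_iS^kw,\Gamma_iS^kw)\in(1-\epsilon_i)\mathcal Z_i,\ k\in\mathbb N_0^{\rho-1}\}.$$

This set is closed and convex, has the origin in its interior, and satisfies $S\mathcal R_i=\mathcal R_i$. Let

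$$\lambda_i(w)=\max\{\lambda\in[0,1]:\lambda w\in\mathcal R_i\}.$$

Then $\lambda_i=1/\max\{1,\mu_i\}$, where $\mu_i$ is the gauge of $\mathcal R_i$. Hence $\lambda_i$ is positive, Lipschitz and invariant under $S$.

The state $x_i^0$ is *feasible* if, for some $v_i^0\in\mathcal R_i$, an input sequence satisfying the constraints gives $x_i(t)-\Pi_iS^{\phi_i(t)}v_i^0\to0$. This includes every state at which the predictive controller of [1] is feasible.

The target is the average of the preferred references, scaled down just enough to be admissible for all agents:

$$z=\frac1M\sum_{j=1}^MS^{\theta_j}w_j^0,\qquad w^\star(t)=\Big(\min_j\lambda_j(z)\Big)S^{\phi_1(t)}z .\tag{4}$$

Note that $S^{\phi_1(t)}z=\frac1M\sum_jS^{\phi_j(t)}w_j^0$.

A protocol *solves the output consensus problem* if the constraints in (2) hold and $y_i(t)-Q_ew^\star(t)\to0$ for every $i$, for all feasible initial states, all preferred references and all admissible scenarios.

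*Remark 1.* Some target must be prescribed, since the agents could otherwise all converge to zero without communicating. The lower bound in Theorem 2 does not depend on the choice (4).

**Lemma 1.**

(i) The maximum in (1) is attained at some $d\le J$, and $3\le q^\star(D)\le|D|+1$.

(ii) $q^\star(\mathbb N_0^J)=J+2$.

(iii) If $\chi(D+d)>q$, there is $N$ such that every word of length $N$ on $q$ symbols has two equal symbols at a distance in $D+d$.

*Proof.* (i) Each integer has at most $|D|$ smaller neighbors, so greedy coloring uses at most $|D|+1$ colors. If $d\ge J$, then $D+d\subseteq[d,2d]$, and $\lfloor s/d\rfloor\bmod3$ is a proper coloring. For $d=J$, the integers $0,J,2J$ need three colors.

(ii) For $d=1$, the integers $0,\dots,J+1$ need distinct colors. The upper bound is in (i).

(iii) Otherwise there are proper colorings of arbitrarily long initial intervals. König's lemma then gives a proper coloring of all nonnegative integers. ∎

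## III. Periodic Reference Tracking

The references produced in Section IV jump from time to time. This section gives a controller that tolerates such jumps. The index $i$ is omitted.

Let $T=\sum_{k=1}^\rho(S^k)'S^k$, so that $\|Sw\|_T=\|w\|_T$ as in [1]. Choose $P\succ0$ and $\alpha\in(0,1)$ with $\|(A+BK)\xi\|_P\le\alpha\|\xi\|_P$ for all $\xi$. Choose $r,\eta>0$ such that

$$\|\xi\|_P\le r\ \Rightarrow\ (\xi,K\xi)\in\epsilon\mathcal Z,\qquad \|g\|_T\le\eta\ \Rightarrow\ \|\Pi Sg\|_P\le(1-\alpha)r .$$

The controller keeps an artificial reference $v$. Write $\xi=x-\Pi v$. At first $v(t)=S^{\phi(t)}v^0$, and the input from the definition of feasibility is applied until $\|\xi\|_P\le r$. From then on,

$$u=K\xi+\Gamma v,\qquad v(t+1)=S\big(v(t)+g(t)\big),\qquad g=\frac{\eta\,(w-v)}{\max\{\eta,\|w-v\|_T\}} .\tag{5}$$

**Lemma 2.** Let Assumption 1 hold, let $x^0$ be feasible, and let $w(t)\in\mathcal R$ at all times. Then the constraints are satisfied. If $w(t)-w^\star(t)\to0$, then $y(t)-Q_ew^\star(t)\to0$. If the first convergence is exponential, so is the second.

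*Proof.* The initial phase is finite and satisfies the constraints. Afterwards, $v+g$ lies on the segment from $v$ to $w$, so $v$ stays in $\mathcal R$. Moreover,

$$\xi(t+1)=(A+BK)\xi(t)-\Pi Sg(t),$$

so $\|\xi\|_P\le r$ is preserved. Therefore

$$(x,u)=(\Pi v,\Gamma v)+(\xi,K\xi)\in(1-\epsilon)\mathcal Z+\epsilon\mathcal Z=\mathcal Z .$$

Put $\beta=\|w-v\|_T$ and $\omega(t)=\|w(t+1)-Sw(t)\|_T$. Then

$$\beta(t+1)\le\max\{\beta(t)-\eta,0\}+\omega(t).$$

If $w-w^\star\to0$, then $\omega\to0$. Once $\omega$ stays below $\eta/2$, $\beta$ falls by at least $\eta/2$ per step until $\beta\le\eta$. After that, $\beta(t+1)\le\omega(t)$ at every step. Thus $\beta$, $g$ and $\xi$ tend to zero, exponentially if $\omega$ does. Finally, $y-Q_ew=C\xi+Q_e(v-w)$. ∎

## IV. Consensus Protocol

In this section $q\ge q^\star(D)$ and the scenario is admissible. Each agent divides its own local time into *stages* $[4^k,4^{k+1})$, $k\ge2$. A stage has three segments of length $4^k$, used for timing, voting and data. Since $\Theta$ is finite, corresponding segments of different agents almost coincide for large $k$.

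### A. Polls

A *poll of width $\ell$* occupies the local times $[f,f+3\ell)$. Each agent sets a flag to its input bit and broadcasts the flag at every step. It raises the flag to 1 if it receives the symbol 1 during the middle third $[f+\ell,f+2\ell)$. Its *result* is the final flag.

**Lemma 3.** Suppose all agents run a poll with the same $f$ and $\ell$, after time $t_0$.

(i) If $\ell\ge\Theta+\bar\tau$ and all inputs are 0, then all results are 0.

(ii) If $\ell\ge\ell_0:=\Theta+M(W+\bar\tau)$, then every result is the maximum of the inputs.

*Proof.* (i) By (3), a packet received in the middle third was sent within the same poll. Hence no flag can be the first to rise.

(ii) By (i), it is enough to consider the case where some input is 1. The middle thirds share at least $M(W+\bar\tau)$ steps of real time. Let $F$ be the set of agents broadcasting 1 at the first of these steps, $t$. If $F$ is not the whole team, some packet passes from $F$ to its complement during $[t+\bar\tau,t+\bar\tau+W)$. It was sent at time $t$ or later, so it carries 1. Thus $F$ grows within $W+\bar\tau$ steps, and the argument is repeated at most $M-1$ times. ∎

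### B. Timing Words

For every $d\ge1$, fix a proper coloring $\kappa_d$ for the distance set $D+d$, with colors in $\mathbb N_0^{q-1}$. Let $\pi_j$ be the $j$th prime, and let $d_j(b)-1$ be the exponent of $\pi_j$ in the integer $b$.

The timing segment $\mathcal T_k=[4^k,2\cdot4^k)$ is split into blocks $b=1,\dots,2^k$ of length $2^k$. In block $b$, agent $j$ broadcasts

$$\sigma_j[s]=\kappa_{d_j(b)}(s).\tag{6}$$

Every agent can compute every $\sigma_j$. The primes ensure that each assignment of colorings to agents occurs in all large stages, without any coordination.

In stage $k$, agent $i$ *rejects the lag $e$ for sender $j$* if, at some $s\in\mathcal T_k$, it receives from $j$ a symbol $c$ such that

$$s-\underline\tau_i^j+e-a\in\mathcal T_k\quad\text{and}\quad\sigma_j[s-\underline\tau_i^j+e-a]\ne c\qquad\text{for all }a\in D.\tag{7}$$

A *candidate* is a vector $\vartheta\in\mathbb Z^M$ with $\vartheta_1=0$. Agent $i$ *vetoes* it if it rejects $\vartheta_j-\vartheta_i$ for some sender $j$.

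**Lemma 4.** The true vector $\theta$ is never vetoed. Each other candidate is vetoed by some agent in every sufficiently large stage.

*Proof.* The first claim follows from (3).

Let $\vartheta\ne\theta$ and $\zeta=\theta-\vartheta$. Since $\zeta_1=0$, the vector $\zeta$ is not constant. Let $G$ be the set of agents at which $\zeta$ is minimal. For $j\notin G$, put $d_j=\zeta_j-\min\zeta\ge1$. In the block

$$b=\prod_{j\notin G}\pi_j^{d_j-1},$$

every agent $j\notin G$ uses the coloring $\kappa_{d_j}$.

For large $k$ this block exists. There are also $W$ consecutive steps during which every local time lies in it, at a distance greater than $\Theta+\bar\tau+\max_jd_j$ from its ends. During these steps, a fresh packet passes from some $j\notin G$ to some $i\in G$. It carries $\kappa_{d_j}(h)$, where $h=s-\underline\tau_i^j+e_{ij}$ and $s$ is its local arrival time.

The candidate lag is $\vartheta_j-\vartheta_i=e_{ij}-d_j$. Hence the indices tested in (7) are $h-(d_j+a)$, $a\in D$. They lie in block $b$, and their colors differ from $\kappa_{d_j}(h)$. Thus agent $i$ vetoes $\vartheta$. ∎

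### C. Overall Algorithm

Let $\psi(x)=\frac12+\frac1\pi\arctan x$. For each team size, fix an enumeration of the candidates. Quantities with a hat are local estimates. The symbol 0 is sent whenever nothing else is prescribed, and $w_i=0$ before stage 3.

**Algorithm 1.** In stage $k$, with $m=m_k=\lfloor2^k/3\rfloor$, agent $i$ proceeds as follows.

1. *Timing.* Broadcast (6) and record the received packets.

2. *Voting.* Run three groups of $m$ polls of width $m$. They occupy $9m^2\le4^k$ steps.
   - In the first group, input 1 only in poll number $i$. Let $\hat M$ be the maximum of $i$ and the numbers of the polls with result 1.
   - The second group represents the first $m$ candidates for team size $\hat M$. Input 1 for those vetoed by agent $i$. Let $\hat\theta$ be the first candidate with result 0, or the zero vector if there is none.
   - The third group represents the widths $\ell=1,\dots,m$. Input 1 if $\ell<\bar\tau_i+\max_{j,l}|\hat\theta_j-\hat\theta_l|$, or if agent $i$ has marked $\ell$ in an earlier stage. Let $\hat\ell$ be the first width with result 0, or $m$ if there is none.

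3. *Data.* Use polls of width $\hat\ell$, and put $p=\lfloor4^k/(6\hat\ell(n+1)\hat M)\rfloor$.
   - An agent publishes a bit through two polls, with inputs $(1,0)$ for 0 and $(0,1)$ for 1. The others input 0. An agent that obtains neither pattern marks $\hat\ell$ and reads 0.
   - A number in $[0,1]$ is published as the $p$-bit index of a dyadic interval containing it, and is read as the midpoint.
   - Agents $j=1,\dots,\hat M$ publish in turn the images under $\psi$ of the entries of $w_j^0$. Applying $\psi^{-1}$ gives $\hat w_j^0$ and $\hat z=\hat M^{-1}\sum_jS^{\hat\theta_j}\hat w_j^0$.
   - They then publish $\lambda_j(\hat z)$. Let $\hat\lambda$ be the minimum of the values read and of $\lambda_i(\hat z)$.

4. *Reference.* Throughout stage $k+1$, supply the controller of Section III with
$$w_i(t)=\hat\lambda\,S^{\phi_i(t)-\hat\theta_i}\hat z .\tag{8}$$

**Theorem 1.** Under Assumptions 1–3, if $q\ge q^\star(D)$, Algorithm 1 solves the output consensus problem. The convergence is exponential, with constants depending on the agents, the initial data and the scenario.

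*Proof.* Since $\hat\lambda\le\lambda_i(\hat z)$, the reference (8) always belongs to $\mathcal R_i$. By Lemma 2, it remains to show that $w_i-w^\star\to0$ exponentially.

By Lemma 4, there is $k_1$ such that every stage $k\ge k_1$ has these properties:

- it starts after $t_0$ for all agents, and $m_k\ge\ell_0\ge M$;
- $\theta$ is among the first $m_k$ candidates and is not vetoed;
- every candidate preceding $\theta$ is vetoed.

By Lemma 3(ii), all agents obtain $\hat M=M$, $\hat\theta=\theta$ and a common $\hat\ell$ in these stages.

Let $\ell_1=m_{k_1}$. This width was not marked before stage $k_1$, because the widths used then were smaller. It cannot be marked later, because polls of width $\ell_1\ge\ell_0$ are exact. Consequently

$$\Theta+\bar\tau\le\hat\ell\le\ell_1\qquad(k\ge k_1),$$

and a width marked by any agent is never selected again.

By Lemma 3(i), an agent either reads a bit correctly or obtains $(0,0)$ and marks $\hat\ell$. Hence at most $\ell_1$ stages with $k\ge k_1$ contain a misread bit.

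In all later stages, every published number is read with error at most $2^{-p}$. The map $\psi^{-1}$ is locally Lipschitz, each $\lambda_j$ is Lipschitz, and the powers of $S$ are bounded. Since $\phi_i-\theta_i=\phi_1$, comparing (8) with (4) gives $\|w_i-w^\star\|=O(2^{-p})$ throughout stage $k+1$. In that stage $\phi_i(t)<16\cdot4^k$, so

$$p\ge\frac{\phi_i(t)}{96\,\ell_1(n+1)M}-1 .$$

This proves exponential convergence. ∎

*Remark 2.* The algorithm is designed for the smallest alphabet. Its local memory is unbounded, and the enumeration can make the transient at least exponential in $M$.

## V. Minimum Packet Size

### A. Necessity of the Threshold

Let $\delta=\limsup_{t\to\infty}\max_{i,j}\|y_i(t)-y_j(t)\|$ be the asymptotic consensus error of a scenario.

**Theorem 2.** Let Assumption 2 hold and let $q<q^\star(D)$. Suppose that either

(a) $M\ge2J$, or

(b) $D=\mathbb N_0^J$ and $M\ge2$.

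Then, for every protocol and all initial data, there are admissible scenarios $\mathsf A$, with $t_i=0$, and $\mathsf B$, with $t_i=-i$, in which each agent has the same history at every local time. In both scenarios,

$$\limsup_{t\to\infty}\|y_1(t+l)-y_1(t)\|\le\delta^{\mathsf A}+\delta^{\mathsf B},\qquad l\in\mathbb N_1^{M-1}.\tag{9}$$

In case (b), the network can be a fixed bidirectional path on which, after start-up, every link is active at every step and delivers fresh packets with bounded gaps.

*Proof.* The lag $e_{ij}$ is $0$ in $\mathsf A$ and $j-i$ in $\mathsf B$. Histories are constructed below in local time, in such a way that each delivery has the form (3) in both scenarios, with possibly different jitters. These jitters define the two scenarios.

The actual runs then reproduce the constructed histories, by induction on $t$. Indeed, a symbol depends only on packets received earlier, and no packet arrives before it is sent.

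*Case (a).* Choose $d\le J$ with $\chi(D+d)>q$, and take $N$ from Lemma 1(iii). Put

$$X=\{d\}\cup\{-a:a\in D,\ a>0\}.$$

For every $x\in X$, a word $c$ on $N$ consecutive indices has positions $r+x$ and $r-a$, with $a\in D$, such that

$$c[r+x]=c[r-a].\tag{10}$$

For $x=d$ this is Lemma 1(iii). For $x<0$, take $a=-x$, so that the two positions coincide.

Let $H$ be the graph on $\mathbb N_1^M$ with the links $j\to i$ for which $j-i\in X$. Its links are steps down by $d$ and steps up by positive elements of $D$. It is strongly connected, for the following reasons.

- Steps down lead from every vertex into $\mathbb N_1^d$.
- From $v\in\mathbb N_1^d$, a step up by $a$ is possible because $d+J\le M$. Steps down then lead to the element of $\mathbb N_1^d$ congruent to $v+a$ modulo $d$. Since $\gcd D=1$, the set $\mathbb N_1^d$ lies in one strong component.
- The map that adds $J$ to $v\le d$ and subtracts $d$ from $v>d$ permutes $\mathbb N_1^{d+J}$, and each of its cycles meets $\mathbb N_1^d$. Hence all of $\mathbb N_1^{d+J}$ is reachable from $\mathbb N_1^d$. Steps up by $J$ reach the remaining vertices.

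Divide local time into frames of length $N+\bar\tau$. Form a finite list of tasks, with one $\mathsf B$-task for each link of $H$ and one $\mathsf A$-task for each link of the reverse of $H$. Assign the tasks to the frames cyclically. Each frame contains exactly one delivery, on the link $j\to i$ of its task.

The sender $j$ receives nothing in this frame. Its symbols in the frame are therefore determined by the earlier frames. Apply (10) to the first $N$ of them.

- For a $\mathsf B$-task, take $x=j-i$ and deliver the symbol (10) at local time $r+\underline\tau_i^j$. By (3), it is fresh in $\mathsf B$ and has jitter $a$ in $\mathsf A$.
- For an $\mathsf A$-task, take $x=i-j$ and deliver it at local time $r+x+\underline\tau_i^j$. It is fresh in $\mathsf A$ and has jitter $a$ in $\mathsf B$.

Both delivery times lie within the frame. In every cycle, the fresh links contain $H$ in $\mathsf B$ and its reverse in $\mathsf A$. Thus both scenarios are admissible.

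*Case (b).* Here $q\le J+1$ and $J\ge1$. Consider a link $j\to i$ with $|j-i|=1$ at local time $s\ge\bar\tau+1$, and put

$$h=s-\underline\tau_i^j+\max\{0,j-i\}.$$

By (3), one scenario allows the indices $h-J,\dots,h$, with $h$ fresh. The other allows $h-1-J,\dots,h-1$, with $h-1$ fresh.

The symbol $c_j[h-1]$ can thus be delivered in both scenarios, and is fresh in the second. Call $h$ a *repeat* if $c_j[h]$ equals one of the preceding $J+1$ symbols. In that case $c_j[h]$ can also be delivered in both, and is fresh in the first. Any $J+2$ consecutive indices contain a repeat.

Split local time into blocks of length $J+2$. In odd blocks, deliver $c_j[h]$ whenever $h$ is a repeat. In all other cases, deliver $c_j[h-1]$. Every link then delivers fresh packets with bounded gaps in both scenarios.

This rule is not circular. The deliveries to $i$ at local time $s$ involve the symbols of agent $i-1$ up to $s$ and those of agent $i+1$ up to $s+1$. These deliveries and the symbols $c_i[s+1]$ can therefore be defined in the order $i=M,M-1,\dots,1$.

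*Proof of (9).* In either case, agent $i$ has the same output $Y_i[s]$ at local time $s$ in both scenarios. Write

$$Y_1[s+l]-Y_1[s]=\big(Y_1[s+l]-Y_{l+1}[s+l]\big)+\big(Y_{l+1}[s+l]-Y_1[s]\big).$$

The first term compares two outputs at time $s+l$ in $\mathsf A$. The second compares two outputs at time $s-1$ in $\mathsf B$. Taking upper limits gives (9). ∎

*Remark 3.* The window $W$ of these scenarios does not depend on the protocol. Theorem 2 therefore holds even if all agents know $M$, $W$, all models and all initial data.

*Remark 4.* The failure below the threshold is not a small phase error. Suppose also that $M\ge\rho$ and that $y_1$ approaches a $\rho$-periodic signal. By (9), one of the two scenarios has a consensus error of at least half the diameter of that orbit.

The main result now follows.

**Theorem 3.** Let Assumptions 1–3 hold, and let $Q_eS\ne Q_e$, so that some reference output is not constant. If $M\ge2J$, a deterministic protocol with $q$ symbols solving the output consensus problem exists if and only if

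$$q\ \ge\ \max_{d\ge1}\chi(D+d).$$

If $D=\mathbb N_0^J$, then for every $M\ge2$ such a protocol exists if and only if $q\ge J+2$.

*Proof.* Sufficiency follows from Theorem 1 and Lemma 1(ii).

For necessity, take $x_i^0=0$ for all $i$, choose $w_1^0$ with $Q_eSw_1^0\ne Q_ew_1^0$, and set the other preferred references to zero. Then $Q_ew^\star$ is periodic and nonconstant. A protocol solving the problem with $q<q^\star(D)$ would give $\delta^{\mathsf A}=\delta^{\mathsf B}=0$ in Theorem 2. By (9), $y_1(t+1)-y_1(t)\to0$. This contradicts $y_1-Q_ew^\star\to0$. ∎

In particular, no fixed finite alphabet serves all bounded delays. This explains why the counters of [1], which use no upper bound on the delay, cannot be replaced by a deterministic scheme with a fixed packet size.

### B. Minimum Delay Attained Only Once

Assumption 3 asks for recurring fresh packets, but not on every link. The hypotheses of [1], read with a uniform connectivity window, ask instead for one fresh packet per link.

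**Assumption 4.** There are $t_0$ and $W$ such that, for every $t\ge t_0$, the links active during $[t,t+W)$ form a strongly connected graph. Every link that is ever active delivers at least one fresh packet.

**Theorem 4.** Let Assumptions 1 and 2 hold with $D=\mathbb N_0^J$ and $Q_eS\ne Q_e$, and let Assumption 4 replace Assumption 3. For every $M\ge2$, the output consensus problem has no solution if $q\le J+1$. It has a solution with exponential convergence if $q\ge8J+4$.

*Proof.* See Appendix A. ∎

The minimum packet length in this setting is therefore between $\lceil\log_2(J+2)\rceil$ and $\lceil\log_2(J+2)\rceil+3$ bits.

### C. When One Bit Is Enough

The threshold arises from three features together: a moving reference, unknown start times, and a guarantee for every scenario.

**Theorem 5.** Under Assumptions 1–3, two symbols suffice in each of the following cases.

(i) The agents know the global time $t$. The convergence is exponential.

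(ii) The references are constant, that is, $S=I$.

(iii) The agents share a sequence of independent fair bits, and the scenario is independent of this sequence. The constraints always hold, and exponential convergence holds with probability one.

*Proof.* See Appendix B. ∎

## VI. Numerical Example

The example in [1] has four agents, period $\rho=90$, and delays between $0$ and $10$. For this delay range, $q^\star=12$. Under Assumption 3, four-bit packets are therefore sufficient and three-bit packets are not. This does not depend on the period or on the dimension of the reference. Under Assumption 4, $84$ symbols, or seven bits, are sufficient.

The colorings can be taken as $\kappa_d(s)=\lfloor s/d\rfloor\bmod12$. Indeed, increasing $s$ by an amount in $[d,d+10]$ increases $\lfloor s/d\rfloor$ by an amount in $[1,11]$.

For other delay sets, the threshold depends on arithmetic as well as on size. Lemma 1 gives $q^\star(\{0,1,2\})=4$, whereas $q^\star(\{0,3,4\})=3$. To see the latter, note that $\lfloor\nu s\rfloor\bmod3$ is a proper coloring whenever $\nu x\bmod3\in[1,2]$ for all $x\in D+d$. Suitable values are listed below, and Lemma 1 covers $d\ge4$.

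| $d$ | $D+d$ | $\nu$ | $\nu x\bmod3$ |
|---|---|---|---|
| 1 | $1,4,5$ | $1$ | $1,\ 1,\ 2$ |
| 2 | $2,5,6$ | $9/11$ | $18/11,\ 12/11,\ 21/11$ |
| 3 | $3,6,7$ | $2/3$ | $2,\ 1,\ 5/3$ |

## VII. Conclusion

When packets of minimum delay recurrently connect the network, deterministic output consensus on periodic references without a global clock has an exact minimum alphabet size for sufficiently large teams. It is the largest chromatic number of a translate of the jitter set. For jitter between $0$ and $J$ it equals $J+2$ for every team size. The cost comes from agreeing on the phase, since one bit suffices once a common time is given. Shorter transients at the threshold, drifting clocks, and the exact threshold under Assumption 4 are not settled here.

## Appendix A: Proof of Theorem 4

The path scenarios of Theorem 2(b) satisfy Assumption 4, so necessity follows as in Theorem 3.

For sufficiency, put $L=2J+1$. A packet consists of the sender's local time modulo $L$ and a symbol in $\mathbb N_0^3$. This requires $4L=8J+4$ symbols. Algorithm 1 runs on the second component, with

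$$\kappa_d(s)=\lfloor s/(d-J)\rfloor\bmod4\quad(d\ge L),\qquad \kappa_d=0\quad(d<L).$$

Lemma 3 remains valid because its proof does not use freshness.

For each packet from $j$ received at local time $s$, agent $i$ adds $\underline\tau_i^j-s$ to the first component. Let $U_{ij}$ be the set of residues modulo $L$ obtained so far. In addition to (7), agent $i$ rejects $e$ whenever $U_{ij}$ is nonempty and the condition

$$e\in U_{ij}\subseteq e-D\pmod L\tag{11}$$

fails.

By (3) and Assumption 4, after a finite time $e_{ij}$ satisfies (11) on every link that is ever active. Hence $\theta$ is not vetoed in large stages. If $e$ also satisfies (11), then $e\equiv e_{ij}-a$ and $e_{ij}\equiv e-a'$ for some $a,a'\in D$. Since $0\le a+a'<L$, it follows that $a=a'=0$ and $e\equiv e_{ij}$.

Now let $\vartheta\ne\theta$ pass (11) on all these links in a large stage, and use the notation of the proof of Lemma 4. By connectivity, all $\zeta_i$ are congruent modulo $L$. Thus $d_j\ge L$ for $j\notin G$.

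Within block $b$, some packet passes from an agent $j\notin G$ to an agent $i\in G$. Whatever its jitter, its sending index exceeds each index tested in (7) by an amount in $[d_j-J,d_j+J]$. Since $d_j+J\le3(d_j-J)$, the corresponding values of $\lfloor s/(d_j-J)\rfloor$ differ by 1, 2 or 3. The colors therefore differ, and $\vartheta$ is vetoed.

The conclusions of Lemma 4 thus hold in all large stages, which is all that the proof of Theorem 1 uses. ∎

## Appendix B: Proof of Theorem 5

Polls use only two symbols, so only the timing part needs to be changed.

(i) Schedule the stages by $t$, with each agent joining at the first stage that begins after it is switched on. Replace $\phi_i(t)$ by $t$ and $w_i^0$ by $S^{-t_i}w_i^0$, and set $\hat\theta=0$. The target is unchanged, and the proof of Theorem 1 applies with $\Theta=0$.

(ii) The offsets do not enter (4) or (8). Set $\hat\theta=0$ and $\hat\ell=m_k$. By Lemma 3(ii), all polls are exact in large stages, and $p\to\infty$. Lemma 2 completes the proof.

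(iii) The test is the correlation test familiar from pseudo-noise ranging. Write the shared bits as signs $\sigma[s]\in\{\pm1\}$, $s\in\mathbb Z$, and let every agent broadcast $\sigma[s]$ for $s\in\mathcal T_k$. For $|e|\le k$, agent $i$ computes

$$Z_{ij}(e)=\sum c\,\sigma[s-\underline\tau_i^j+e].$$

The sum runs over the symbols $c$ received from $j$ at local times $s$ in the middle half of $\mathcal T_k$. In place of (7), a lag $e$ is rejected if $Z_{ij}(e')>2^{3k/2}$ for some $e'>e$ with $|e'|\le k$.

Condition on the scenario. For large $k$, all these packets were sent during $\mathcal T_k$. Each term of $Z_{ij}(e)$ then has the form $\sigma[h+e_{ij}-a]\,\sigma[h+e]$, where $a$ is the jitter and different packets have different $h$. The term equals 1 if $e=e_{ij}-a$. Otherwise it is a product of two independent signs and has mean zero.

Two such products are uncorrelated unless they involve the same pair of indices. A given pair occurs at most twice, because one of its members must be $h+e$. Hence $\operatorname{Var}Z_{ij}(e)\le2\cdot4^k$, and Chebyshev's inequality gives

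$$\Pr\big(|Z_{ij}(e)-\mathbb EZ_{ij}(e)|\ge2^{3k/2}\big)\le2^{1-k}.$$

The series $\sum_kM^2(2k+1)2^{1-k}$ converges. By the Borel–Cantelli lemma, almost surely all these deviations are below $2^{3k/2}$ in all large stages.

On this event, $\theta$ is not vetoed in large stages, since $\mathbb EZ_{ij}(e)=0$ for $e>e_{ij}$.

For $\vartheta\ne\theta$, take $G$ from the proof of Lemma 4. A fresh packet enters $G$ in every window of $W$ steps. For large $k$, some pair $i\in G$, $j\notin G$ therefore satisfies

$$\mathbb EZ_{ij}(e_{ij})\ge\frac{4^k}{3WM^2}>2\cdot2^{3k/2}.$$

Since $e_{ij}>\vartheta_j-\vartheta_i$, agent $i$ vetoes $\vartheta$. The proof of Theorem 1 now applies. ∎
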